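# Static Scheduling with Self-Learned Predictions at the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler facing $K$ types of exponential jobs can learn their mean sizes while it runs, and approach the cost of Follow-The-Perfect-Prediction (FTPP), the best policy that knows the means. If the model is wrong, however, the known learners have unbounded competitive ratio, whereas Round Robin (RR) always achieves the optimal ratio 2. We show that both guarantees can hold together. Our randomized algorithm, BET-RR, is 2-competitive on every input, with no additive term. On $N$ exponential jobs with unknown means at most 1, its cost exceeds that of FTPP by $O(N^{3/2}\sqrt{K+\log N})$, and no 2-competitive algorithm has a better rate. Without the worst-case requirement, the optimal rate is $N^{3/2}\sqrt K$. For fixed $K$, full robustness thus costs exactly a factor of order $\sqrt{\log N}$ in the second-order term. Randomization is necessary: a deterministic algorithm that approaches FTPP has competitive ratio at least $4K-2-o(1)$.

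## 1 Introduction

The competitive ratio of an online algorithm is a guarantee that holds whatever the input. Consider $N$ jobs of unknown sizes on one preemptive machine, with the sum of completion times as the cost. Round Robin shares the machine equally between unfinished jobs. It never pays more than twice the offline optimum, and no algorithm, even randomized, guarantees a smaller constant [3].

Predictions can improve on this factor, at the price of a weaker guarantee when they are wrong [4, 5, 6]. Richard, Sentenac, Odic, Molina and Perchet [1] proposed that the scheduler produce its own predictions. In their model there are $K$ types of $n$ jobs each, and sizes are exponential with an unknown mean per type. Their algorithms ETC-U and ETC-RR reach the ratio of FTPP at rate $\sqrt{\log(n)/n}$. That ratio can be close to $4/\pi$.

Their case for self-learned predictions is that these can be trusted. But this trust rests on the model. Suppose that the first job of each type has size 1 and all other jobs are negligible. The algorithms of [1, 2] process the jobs of a type one after another, so they pay about $n$ times the optimum or more. This suggests a question:

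> Can a scheduler learn to match FTPP when the model is right, and remain 2-competitive on every input?

There is little room to do so. RR costs twice the optimum minus the total work, so only a margin of relative order $1/N$ is available for exploration.

**Contributions:** We answer the question positively and determine the price. Call an algorithm $\delta$-safe if, on every input, its expected cost exceeds that of RR by at most $\delta$ times the total work. Being 1-safe is the same as being 2-competitive. For all $n\ge1$, $K\ge2$ and $\delta\in(0,1]$, we prove that

$$
\inf_{\delta\text{-safe ALG}}\ \sup_{\text{means}\,\le\,1}\ \big(\mathbb E[C_{\rm ALG}]-\mathbb E[C_{\rm FTPP}]\big)
=\Theta\Big(N^{3/2}\sqrt{\min\{N,\ K+\log(N/\delta)\}}\Big), \tag{1}
$$

with absolute constants.

We first give the lower bounds. They show that safe learning requires randomization, and that the logarithm in (1) remains even if the means are known.

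We then give a simple index rule with excess cost $O(N^{3/2}\sqrt K)$, which shows that the logarithm is due to safety alone.

Finally, we introduce BET-RR, which attains (1). It estimates its own savings over RR by auditing random jobs, and it uses a time quantum proportional to these savings.

## 2 Related work

**Learning job types.** The model comes from [1]. Its later version [2] adds optimistic algorithms, and an $\Omega(n^{3/2})$ lower bound for non-preemptive algorithms with two types. The $\sqrt K$ part of our lower bound extends that argument to preemption and to all $K$. Neither paper gives a guarantee for its learners outside the model.

**Learning-augmented scheduling.** Time sharing with RR [4] makes an algorithm robust, but loses a constant factor in each of the two guarantees. The trade-off between consistency and robustness was studied in [5, 7] and determined for deterministic algorithms by Benomar and Perchet [6]. Their consistency tends to 2 as robustness tends to 2, and their randomized algorithm is analysed for robustness above 2.08. These works use external predictions and compete with the offline optimum, so their benchmark differs from ours. Our deterministic lower bound uses the adversary of [5, 6], which ends unfinished jobs abruptly. Random samples of jobs are used to select among schedules in [8, 9], with additive losses that do not preserve the ratio 2.

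**Learning without losing to a baseline.** In prediction with expert advice, constant regret to one fixed strategy is compatible with regret of order $\sqrt{T\log T}$ to the others [10, 11, 12]. A bandit version appears in [13]. Equation (1) is a scheduling counterpart of this phenomenon. We borrow three ideas: staking a fixed fraction of one's wealth [14, 15], risking only what has been won [16], and importance weighting [17]. Those results do not apply directly here. Sizes are unbounded, each action changes the remaining instance, and the gain of an action depends on sizes that are revealed much later.

## 3 Setting and Notations

There are $N=nK$ jobs, with $n$ jobs of each of $K\ge 2$ known types. Job $j$ has size $p_j>0$, revealed when it finishes. Its *age* $x_j$ is the service it has received so far. The cost $C_{\rm ALG}$ is the sum of completion times. Idling never helps, so we consider algorithms that do not idle.

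Let $D_{ij}$ be the service given to $i$ while both $i$ and $j$ are unfinished. As in [3],

$$
C_{\rm ALG}=\sum_jp_j+\sum_{i\ne j}D_{ij},\qquad
C_{\rm RR}=\sum_jp_j+2\sum_{i<j}\min(p_i,p_j)=2C_{\rm OPT}-\sum_jp_j .
$$

An algorithm is **$\delta$-safe** if, for every fixed $p\in(0,\infty)^N$,

$$\mathbb E[C_{\rm ALG}]\le C_{\rm RR}+\delta\sum_jp_j,$$

where the expectation is over the algorithm's coins. Throughout, $\delta\in(0,1]$ and $L=\log(N/\delta)$.

In the **exponential model**, sizes are independent, and those of type $k$ are exponential with mean $\lambda_k$. We write $\Lambda=\max_k\lambda_k$ and $a_k=1/\lambda_k$. When $j$ is a job, $\lambda_j$ and $a_j$ refer to its type. The *regret* is

$$\mathcal R(\lambda)=\mathbb E[C_{\rm ALG}]-\mathbb E[C_{\rm FTPP}],$$

where FTPP completes jobs by increasing mean. The gap $g_{ij}=(1-a_j/a_i)^+$ is positive when $i$ is faster than $j$.

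The next lemma compares any algorithm with the two benchmarks. It is proved in Appendix A.

**Lemma 1.** *(a) In the exponential model, $a_i\mathbb E[D_{ij}]=\mathbb P(i\text{ finishes before }j)$, and*
$$\mathcal R(\lambda)=\sum_{i\neq j}g_{ji}\,\mathbb E[D_{ij}].$$

*(b) On every input, $C_{\rm RR}-C_{\rm ALG}=\sum_{i\ne j}\Phi_{ij}$, where, with ties broken by index,*
$$\Phi_{ij}=\mathbb 1\{i\text{ finishes before }j\}\,\big(\min(p_i,p_j)-D_{ji}\big)^+-(D_{ij}-p_j)^+ .$$

## 4 Limits of safe learning

### 4.1 Lower bound - Randomization is necessary

**Proposition 1.** *Fix $K$ and let $n\to\infty$. A deterministic algorithm with $\mathcal R(1,2,\dots,2)=o(n^2)$ has worst-case competitive ratio at least $4K-2-o(1)$.*

*Proof sketch (full proof in Appendix B.1).* The algorithm must nearly finish type 1 while barely serving the other types. The adversary then reveals that all jobs of the other types were about to finish.

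### 4.2 Lower bound - Safety costs a logarithm

**Proposition 2.** *There is an absolute constant $c>0$ such that:*

*(a) Every algorithm has $\mathcal R(\lambda)\ge cN^{3/2}\sqrt K$ for some $\lambda\in[1/2,1]^K$.*

*(b) If $L\ge1/c$, there is a single $\lambda\in[1/2,1]^K$ at which every $\delta$-safe algorithm has $\mathcal R(\lambda)\ge cN^{3/2}\sqrt{\min(L,N)}$.*

*Proof sketch (full proof in Appendix B.2).* Part (a) swaps two nearly equal means. For (b), take two groups of types whose rates differ by $\Delta\approx\sqrt{L/N}$. Low regret forces the fast group far ahead of the slow one. Now let all jobs share one slightly decreasing hazard rate. Uneven ages then lose order $\Delta N^2$ against RR, and they still occur with probability $e^{-O(1+N\Delta^2)}$. This is too often for a safe algorithm.

Part (b) concerns one fixed $\lambda$, so it also applies to algorithms that are told the means.

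## 5 Learning Algorithms

### 5.1 An index rule without safety: IND

Let $T_k$ be the total service given so far to type $k$, and $m_k$ its number of finished jobs. The *index* of type $k$ is

$$\hat\lambda_k=\frac{T_k}{m_k+\sqrt n}.$$

This is the usual estimate of the mean, with an optimistic initialization. IND repeatedly runs to completion an unfinished job whose type has the smallest index.

**Proposition 3.** *IND has regret $\mathcal R(\lambda)\le4\Lambda N^{3/2}\sqrt K$.*

*Proof sketch (full proof in Appendix C.1).* Over the whole run, the largest relative overestimate of a given mean has expectation at most $1/\sqrt n$. This limits the time a slower type can be served ahead of a faster one.

### 5.2 Betting against Round Robin: BET-RR

A *step* runs a job $i$ from its age $x_i$ to the age $u=\min(p_i,\tau)$, for some target $\tau$. Its gain against another unfinished job $j$ is

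$$
\varphi_{ij}=\mathbb 1\{u=p_i\}\,\big(\min(u,p_j)-x_j\big)^+-\big(u-\max(x_i,p_j)\big)^+, \tag{2}
$$

where $x_i,x_j$ are the ages before the step. The first term is work on $j$ that RR would have done before finishing $i$. The second is work on $i$ that RR would have done only after finishing $j$. Since $p_j>x_j$, both terms lie in $[0,(u-x_j)^+]$. Hence

$$|\varphi_{ij}|\le(u-x_j)^+. \tag{3}$$

The gain $\varphi_{ij}$ becomes known once $j$ is also run to the target. We call this an *audit* of $j$. BET-RR audits at most one random job after each step. An audit is itself a step, so it may be audited in turn. The outcomes update a wealth $V$, which determines the next target.

Below, $t$ is the current time and $M\ge16$ is an absolute constant fixed in Appendix C.3.

---

**Algorithm 1** BET-RR

1. **Input:** $n,K,\delta$. Set $\varepsilon=\min(1/4,\sqrt{L/N})$.
2. Run RR until a job finishes. Set $V=\delta t/N$.
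3. **While** some job is unfinished, play a *round*:
   - **(a)** Set $h=\varepsilon V/(MN)$. Let $\underline x$ be the smallest age of an unfinished job.
   - **(b)** If an unfinished job has its age in $(\underline x+h/4,\ \underline x+h]$, let $\tau$ be the smallest such age. Otherwise let $\tau=\underline x+h/2$.
   - **(c)** Among unfinished jobs of age less than $\tau$, pick a job $i$ whose type has the smallest index. Run it to age $u=\min(p_i,\tau)$. Set $Y=0$.
   - **(d)** Draw at most one unfinished job, choosing $j$ with probability $(u-x_j)^+/(\varepsilon V)$.
   - **(e)** If $j$ was drawn, run it to age $\min(p_j,\tau)$. Add the *score* $\varphi_{ij}/(u-x_j)$ to $Y$, using the ages from before the step of $i$. Set $i\leftarrow j$ and $u\leftarrow\min(p_j,\tau)$, and return to (d).
   - **(f)** Set $V\leftarrow\max\big\{V\exp\big(\varepsilon Y-2\varepsilon^2\,\mathbb 1\{\text{a job finished in this round}\}\big),\ \delta t/N\big\}$.

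---

The probabilities in (d) sum to at most $Nh/(\varepsilon V)=1/M$. By (3), all scores lie in $[-1,1]$.

When $V$ is small, the quantum is small and the schedule resembles RR. When the index rule is profitable, $V$ grows, the quantum exceeds typical job sizes, and audits become rare. The algorithm thus moves from parallel to serial processing as its savings allow.

**Proposition 4.** *BET-RR is $\delta$-safe. In particular, $\mathbb E[C_{\text{BET-RR}}]\le2\,C_{\rm OPT}$ on every input.*

*Proof sketch (full proof in Appendix C.2).* The quantity $\varepsilon VY$ is an unbiased estimate of the gain of a round. The expected final wealth is therefore at most the expected gain over RR, plus the amounts injected in lines 2 and 3(f). These amounts total at most $\delta\sum_jp_j$, and wealth is positive.

**Proposition 5.** *In the exponential model, for an absolute constant $C$, BET-RR has regret*
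$$\mathcal R(\lambda)\le C\,\Lambda N^{3/2}\sqrt{K+\log(N/\delta)}.$$

*Proof sketch (full proof in Appendix C.3).* Regret comes from index errors, from interrupting fast jobs, and from audits. Index errors are bounded as for IND. The other two sources are bounded by index errors and the expected growth of $\log V$. That growth is $O(L)$, because the expected wealth cannot exceed the expected cost of RR.

### 5.3 Comparison of the algorithms

Every algorithm has regret at most $\Lambda N^2$, so Propositions 2, 4 and 5 prove (1). The table gives the guarantees for $\Lambda\le1$.

| Algorithm | Worst-case ratio | Order of the regret bound |
|---|---|---|
| RR | $2$ | $N^2$ |
| UCB-RR [2] | at least $n$ | $N^{3/2}\sqrt{K\log N}$ (leading term in $n$) |
| IND | at least $n$ | $N^{3/2}\sqrt K$, optimal |
| BET-RR, $\delta=1$ | $2$ | $N^{3/2}\sqrt{K+\log N}$, optimal at ratio 2 |

Let ${\rm CR}$ denote the ratio of expected cost to $\mathbb E[C_{\rm OPT}]$ in the exponential model. Since $\mathbb E[C_{\rm OPT}]\ge n^2\Lambda/4$, for fixed $K$ and $\delta=1$ we get, uniformly in $\lambda$,

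$${\rm CR}_{\text{BET-RR}}={\rm CR}_{\rm FTPP}+O\big(\sqrt{\log(n)/n}\big).$$

This is the rate obtained in [1]. It is suboptimal for learning alone, but it is the minimax rate for 2-competitive learners.

Our bounds scale with the largest mean. When the means are very unequal, the bounds for ETC-RR and UCB-RR can be smaller.

## Conclusion

A scheduler can learn its own predictions, converge to FTPP, and keep the optimal worst-case ratio. It must randomize, and its minimax regret has $\sqrt{K+\log N}$ in place of $\sqrt K$. The proof of safety does not use the rule in line 3(c), so any other priority rule, including one based on external predictions, can be substituted without losing the ratio 2. We have not optimized constants or run simulations. We leave open whether a safe algorithm can have regret independent of the largest mean.

## References

[1] H. Richard, F. Sentenac, C. Odic, M. Molina, V. Perchet. Static scheduling with predictions learned through efficient exploration. arXiv:2205.15695, 2022.

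[2] N. Merlis, H. Richard, F. Sentenac, C. Odic, M. Molina, V. Perchet. On preemption and learning in stochastic scheduling. *ICML*, 2023.

[3] R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science*, 130(1):17–47, 1994.

[4] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

[5] A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. *NeurIPS*, 2020.

[6] Z. Benomar, V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

[7] S. Li, N. Christianson, T. Li. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037, 2026.

[8] M. Eliáš, H. Kaplan, Y. Mansour, S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[9] Z. Benomar, R. Cosson, A. Lindermayr, J. Schlöter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662, 2025.

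[10] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.

[11] M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

[12] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

[13] A. Müller, J. Schneider, S. Skoulakis, L. Viano, V. Cevher. Best of both worlds: regret minimization versus minimax play. *ICML*, 2025.

[14] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35, 1956.

[15] F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

[16] S. Ganzfried, T. Sandholm. Safe opponent exploitation. *ACM Transactions on Economics and Computation*, 3(2), 2015.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

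## A Cost identities: Proof of Lemma 1

**(a)** Job $i$ finishes with intensity $a_i$ times its service rate. Stopping at the first completion in $\{i,j\}$ gives the first claim, and hence $a_i\mathbb E[D_{ij}]+a_j\mathbb E[D_{ji}]=1$. If $a_j\ge a_i$, this rearranges to

$$\mathbb E[D_{ij}+D_{ji}]=\lambda_j+g_{ji}\mathbb E[D_{ij}].$$

Under FTPP the left side equals $\lambda_j$. Sum over pairs.

**(b)** Suppose $i$ finishes first. Then $D_{ij}=p_i$ and $x:=D_{ji}\le p_j$, so

$$\Phi_{ij}+\Phi_{ji}=(\min(p_i,p_j)-x)^+-(p_i-p_j)^+-(x-p_i)^+.$$

In each of the cases $x\le p_i$ and $x>p_i$, this equals $2\min(p_i,p_j)-p_i-x$. Sum over pairs. ∎

## B Lower bounds

### B.1 Deterministic algorithms: Proof of Proposition 1

Fix $\alpha\in(0,1)$ and let $r=\lceil(1-\alpha)n\rceil$. Let $t$ be the time of the $r$-th completion of type 1, and $Z$ the service given to the other types by then.

Before $t$, at least $\alpha n$ jobs of type 1 are unfinished. Lemma 1(a) gives $\mathcal R\ge\alpha n\mathbb E[Z]/2$, so $\mathbb E[Z]=o(n)$. The expected number of jobs of other types finished by time $t$ is $\mathbb E[Z]/2=o(n)$.

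Let $\xi_m$ be the service given to type 1 at its $m$-th completion. The increments of $(\xi_m)$ are independent standard exponentials. By Markov's inequality and the laws of large numbers for sums and U-statistics, there are realizations satisfying all of the following:

- $Z=o(n)$, and only $o(n)$ jobs of other types finish by time $t$.
- $\xi_r=(1-\alpha+o(1))n$ and $\sum_{m\le r}\xi_m=((1-\alpha)^2/2+o(1))n^2$.
- The offline optimum for type 1 alone is $(1/4+o(1))n^2$.

Take such a realization. For each job $j$ of another type that is unfinished at $t$, change its size to $x_j(t)+1/N$. The algorithm is deterministic, so its run up to $t$ is unchanged. Its cost is therefore at least

$$\sum_{m\le r}\xi_m+\big((K-1)n-o(n)\big)\xi_r.$$

Running the other types first shows that $C_{\rm OPT}\le N(Z+1)+(1/4+o(1))n^2$. The ratio is thus at least $2(1-\alpha)^2+4(K-1)(1-\alpha)-o(1)$. Let $\alpha\to0$. ∎

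### B.2 Randomized algorithms: Proof of Proposition 2

**(a)** Let $\Delta=1/(2\sqrt n)$, and draw the rates $a_k$ independently and uniformly from $\{1,1+\Delta\}$.

Consider two jobs of different types, and fix the rates of all other types. There are two assignments in which the two jobs have different rates, each of probability $1/4$. The Kullback–Leibler divergence between the corresponding input laws is $n\Delta^2/(1+\Delta)\le1/4$. By Pinsker's inequality, the two probabilities that the slower job finishes first sum to at least $1/2$.

By Lemma 1(a), the pair contributes at least $\frac14\cdot\frac12\cdot\frac{\Delta}{1+\Delta}\ge\Delta/16$ to the average regret. There are at least $N^2/4$ such pairs, so the average regret is at least $N^{3/2}\sqrt K/128$.

**(b)** Let $\Delta^2=\min(1,L/(80N))$. We use two input laws.

- Under $\mathbb P$, the jobs of $\lfloor K/2\rfloor$ types form a set $I$ and have rate $1+\Delta$. The others form a set $J$ and have rate 1. Thus $|I||J|\ge2N^2/9$.
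- Under $\mathbb Q$, sizes are i.i.d. with hazard rate $\eta(v)=1+\Delta\mathbb 1\{v\le1\}$. Let $S$ be their survival function.

Let $F_{ij}$ be the event that, at some time, $i$ and $j$ are both unfinished with $x_i\ge2$ and $x_j\le1/2$.

*Uneven ages are costly under $\mathbb Q$.* Condition on the coins and on all sizes except $p_i,p_j$. Until one of the two jobs finishes, $(x_i,x_j)$ follows a deterministic monotone path. Integrating along it, the two terms of $\Phi_{ij}$ have expectations

$$
\int\eta(x_i)S(x_i)\int_{x_j<v<x_i}S(v)\,dv\,dx_i
\qquad\text{and}\qquad
\int S(x_i)\int_{x_j<v<x_i}\eta(v)S(v)\,dv\,dx_i .
$$

So the conditional expectation of $-\Phi_{ij}$ is

$$\int S(x_i)\int_{x_j<v<x_i}\big(\eta(v)-\eta(x_i)\big)S(v)\,dv\,dx_i,$$

whose integrand is nonnegative. If the path allows $F_{ij}$, then $x_j\le1/2$ while $x_i$ crosses $(1,2)$. In that case the integral is at least $\Delta S(2)S(1)/2\ge\Delta e^{-5}/2$. Safety and Lemma 1(b) now give

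$$
\frac{\Delta e^{-5}}2\sum_{i\in I,\,j\in J}\mathbb Q(F_{ij})\le\mathbb E_{\mathbb Q}[C_{\rm ALG}-C_{\rm RR}]\le\delta N. \tag{4}
$$

*Low regret forces uneven ages under $\mathbb P$.* For $i\in I$ and $j\in J$, the event $F_{ij}$ contains $\{p_i>2,\ p_j>1/2,\ D_{ji}\le1/2\}$. Hence $\mathbb P(F_{ij})\ge e^{-9/2}-2\mathbb E_{\mathbb P}[D_{ji}]$. Lemma 1(a) gives $\mathcal R\ge\frac\Delta2\sum_{I\times J}\mathbb E_{\mathbb P}[D_{ji}]$. So there are absolute constants $c_1,c_2>0$ such that

$$\mathcal R\le c_1\Delta N^2\quad\Longrightarrow\quad\sum_{I\times J}\mathbb P(F_{ij})\ge c_2N^2. \tag{5}$$

*Change of measure.* The density ratio $\rho(v)$ of one job is $(1+\Delta)e^{-\Delta(v-1)^+}/\eta(v)$ on $I$, and $e^{\Delta\min(v,1)}/\eta(v)$ on $J$. In both cases $|\rho(v)-1|\le2\Delta(1+v)$. Under $\mathbb Q$, sizes are stochastically dominated by a standard exponential, so $\mathbb E_{\mathbb Q}[\rho^2]\le1+20\Delta^2$. By Cauchy–Schwarz, every event $F$ satisfies

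$$\mathbb Q(F)\ge e^{-20N\Delta^2}\,\mathbb P(F)^2\ge(\delta/N)^{1/4}\,\mathbb P(F)^2.$$

Suppose $\mathcal R\le c_1\Delta N^2$. Then (5) gives $\sum_{I\times J}\mathbb P(F_{ij})^2\ge c_2^2N^2$, and (4) gives $\Delta N(\delta/N)^{1/4}=O(\delta)$. Since $\Delta=\Omega(N^{-1/2})$, this forces $N^{1/4}\delta^{-3/4}=O(1)$, and hence $L=O(1)$. For $L$ above an absolute constant, we conclude that $\mathcal R>c_1\Delta N^2$. ∎

## C Learning algorithms

### C.1 Upper bound for IND: Proof of Proposition 3

The next lemma holds for any schedule, and is used again in C.3.

**Lemma 2.** *In the exponential model, let $a_\ell>a_k$. Let $T_{k\ell}$ be the supremum of $T_k$ over the times at which $\hat\lambda_k\le\hat\lambda_\ell$. Then $(a_\ell-a_k)\mathbb E[T_{k\ell}]\le5\sqrt n$.*

*Proof.* Let $Z=(\sup_ta_\ell\hat\lambda_\ell-1)^+$. For $r>0$, the process $\exp(-rm_\ell+(1-e^{-r})a_\ell T_\ell)$ is a nonnegative supermartingale starting at 1. Since $1-e^{-r}\ge r/(1+r)$, it reaches $e^{r\sqrt n}$ whenever $Z>r$. Ville's inequality gives $\mathbb P(Z>r)\le e^{-r\sqrt n}$, so $\mathbb E[Z]\le1/\sqrt n$.

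When $\hat\lambda_k\le\hat\lambda_\ell$, we have $a_\ell T_k\le(1+Z)(m_k+\sqrt n)$. Therefore

$$(a_\ell-a_k)T_k\le\sqrt n+Z(n+\sqrt n)+\sup_t(m_k-a_kT_k).$$

The martingale $m_k-a_kT_k$ has final variance $n$. By Doob's inequality, its supremum has mean at most $2\sqrt n$. Taking expectations concludes. ∎

By Lemma 1(a), a pair of types with $a_\ell>a_k$ contributes at most $n\lambda_\ell(a_\ell-a_k)$ per unit of service given to $k$ while $\ell$ is unfinished. Under IND, this service is at most $T_{k\ell}$ plus the largest size of type $k$. That size has mean at most $\Lambda\sum_{m\le n}1/m\le2\Lambda\sqrt n$. As $\lambda_\ell(a_\ell-a_k)\le 1$, the pair contributes at most $7\Lambda n^{3/2}$. There are at most $K^2/2$ pairs, which proves Proposition 3. ∎

### C.2 Safety of BET-RR: Proof of Proposition 4

We first record the purpose of line 3(b).

**Lemma 3.** *In every round, each unfinished job with $x_j<\tau$ satisfies $h/8\le\tau-x_j\le h$.*

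*Proof.* Call a finite set of reals *spread* if its positive offsets $o_1<o_2<\cdots$ from its minimum satisfy $o_{r+1}\ge2o_r$. Subsets of a spread set are spread, since $o'\ge2o$ implies $o'-s\ge2(o-s)$ for $s\ge0$.

The set of ages of unfinished jobs is initially a single point. If it is spread, it stays spread when $\tau$ is added, because the new offset $h/2$ is only created when no offset lies in $(h/4,h]$. After the round, the ages form a subset of this enlarged set. By induction, the enlarged set is spread in every round.

Finally, $d=\tau-\underline x$ lies in $(h/4,h]$, and all smaller offsets are at most $d/2$. ∎

Fix an input. Since $V$ never falls below its initial value, Lemma 3 bounds the number of steps deterministically. So we may sum conditional expectations over steps and rounds.

**The audits are unbiased.** The initial RR phase contributes nothing to $\Phi_{ij}$. By (2), $\Phi_{ij}$ is the sum of $\varphi_{ij}$ over the steps of $i$ taken while $j$ is unfinished.

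Given a step of $i$, the following score has mean $\sum_j\varphi_{ij}/(\varepsilon V)$, where the score is zero if no job is drawn. This uses (3) for the jobs with $x_j\ge u$. By Lemma 1(b),

$$\mathbb E\Big[\sum_{\rm rounds}\varepsilon VY\Big]=C_{\rm RR}-\mathbb E[C_{\text{BET-RR}}], \tag{6}$$

where $V$ is the wealth at the start of each round.

**The update does not overstate the gain.** Let $V'$ be the first argument of the maximum in 3(f). We claim that, given the history before the round,

$$\mathbb E[V']\le V+\mathbb E[\varepsilon VY]. \tag{7}$$

If neither $i$ nor $j$ finishes at or before age $\tau$, then $\varphi_{ij}=0$. So in a round with no completion, $Y=0$ and $V'=V$.

Otherwise, condition further on the round up to its first completion. At most one score is nonzero so far. The number $A$ of later audits satisfies $\mathbb P(A\ge m)\le16^{-m}$, and $|Y|\le1+A$. Thus $\mathbb E|Y|\le2$ and

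$$\mathbb E\big[Y^2e^{|Y|/4}\big]\le\sum_{m\ge0}(1+m)^2e^{(1+m)/4}16^{-m}<2.$$

Using $e^z\le1+z+z^2e^{|z|}/2$ and $1+\varepsilon\mathbb E[Y]\ge1/2$, we get

$$\mathbb E[e^{\varepsilon Y}]\le1+\varepsilon\mathbb E[Y]+\varepsilon^2\le e^{2\varepsilon^2}\big(1+\varepsilon\mathbb E[Y]\big).$$

This proves (7).

**Little wealth is injected.** Let $W=\sum_jp_j$. In a round with no completion, the maximum in 3(f) adds at most $\delta/N$ times the duration of the round. Together with the initial wealth, these additions total at most $\delta W/N$. There are at most $N-1$ other rounds, and each adds at most $\delta W/N$.

Combining this with (6) and (7), the final wealth satisfies

$$0\le\mathbb E[V_{\rm end}]\le C_{\rm RR}-\mathbb E[C_{\text{BET-RR}}]+\delta W. \tag{8}$$

This proves Proposition 4. ∎

### C.3 Upper bound for BET-RR: Proof of Proposition 5

If $L>N/16$, the trivial bound $\mathcal R\le\Lambda N^2$ suffices. So assume $\varepsilon=\sqrt{L/N}$. The symbol $\lesssim$ hides absolute constants that do not depend on $M$.

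Let $\sigma$ be the first time at least $\Lambda$ at which the initial phase or a round ends. If the schedule finishes before $\Lambda$, let $\sigma$ be its finishing time.

At time $\Lambda$, the rest of the current step, or of the initial phase, has mean at most $\Lambda$. The expected number of further audits in the current round is less than 1, and each has conditional mean duration at most $\Lambda$. Hence $\mathbb E[\sigma]\le3\Lambda$.

All sums over steps below concern the steps after $\sigma$. Their number is integrable. Indeed, a round has at most $N$ steps, a round without completion multiplies $t$ by at least $1+\varepsilon\delta/(8MN^2)$, and $\log(\sum_jp_j/\min_jp_j)$ is integrable.

**Quantities attached to a step.** Consider a step $q$ that runs job $i$ from age $x_i$ to age $u$. Let $\mathcal J$ be the set of other unfinished jobs of age less than $\tau$. Let $\mathbb E_q$ be the expectation given the history at the start of the step, including the choice of $i$. Under $\mathbb E_q$, residual sizes are independent exponentials. Define

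$$S(v)=e^{-a_i(v-x_i)},\qquad w_j(v)=\mathbb E_q\big[(\min(v,p_j)-x_j)^+\big]=\frac{1-e^{-a_j(v-x_j)^+}}{a_j},\qquad w_j=w_j(\tau),$$

$$\Gamma_j=\int_{x_i}^\tau a_iS(v)\,w_j(v)\,dv,\qquad\theta_j=\frac1\Lambda+\min\Big(\frac1h,\ a_j\Big).$$

For $j\in\mathcal J\cup\{i\}$ and $v\le\tau$, Lemma 3 and concavity on $[x_j,\tau]$ give

$$\frac{\min(\lambda_j,h)}{16}\le w_j\le\min(\lambda_j,h),\qquad w_j(v)\ge w_j\frac{(v-x_j)^+}{\tau-x_j}\ge w_j\frac{(v-x_j)^+}{h}. \tag{9}$$

On $[\tau-h/16,\tau]$ we have $S(v)\ge S(\tau)$ and $w_j(v)\ge w_j/2$. Hence

$$S(\tau)\,w_j\le32\,\lambda_i\Gamma_j/h. \tag{10}$$

We measure the gain of the step against slower jobs, and its error against faster jobs, by

$$G_q=\frac1{Nh}\sum_{j\in\mathcal J}g_{ij}\Gamma_j\in[0,1],\qquad B_q=\frac1N\sum_{j\in\mathcal J}g_{ji}\,\theta_j\,w_i\in[0,2].$$

Set $G=\mathbb E\sum_qG_q$ and $B=\mathbb E\sum_qB_q$, both of which are finite. Let $B_0$ be the part of $B$ due to the first steps of rounds.

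**Part 1: Regret in terms of $G$ and $B$.** The *debt* of an unfinished job $i$ is

$$d_i=\sum_{j\text{ unfinished}}g_{ij}\big(\min(x_i,p_j)-x_j\big)^+.$$

A finished job has debt zero. A debt cannot increase while its job waits.

Let $D$ be the expectation of the sum of all debts at time $\sigma$, plus the debt of the running job at the end of each later step. The debts at time $\sigma$ total at most $N\sigma$. By (10), the debt of $i$ at the end of step $q$ has conditional mean

$$S(\tau)\sum_{j\in\mathcal J}g_{ij}w_j\le32N\Lambda G_q.$$

Therefore

$$D\le N\Lambda(3+32G). \tag{11}$$

By Lemma 1(a), serving $i$ creates regret at rate $\sum_{j\text{ unfinished}}g_{ji}$. We split this into three contributions.

- The time before $\sigma$ contributes at most $3N\Lambda$.
- The jobs $j\in\mathcal J$ contribute at most $N\Lambda B$, since $\theta_j\ge1/\Lambda$.
- For a job $j$ of age at least $\tau$, the debt $d_j$ decreases at rate $g_{ji}$. These jobs contribute at most $D$ in total.

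Thus

$$\mathcal R\le N\Lambda(6+B+32G). \tag{12}$$

**Part 2: Gains are limited by the wealth.** For $j\in\mathcal J$, the first term of (2) has conditional mean $\Gamma_j$. The second has conditional mean

$$\int_{x_i}^\tau S(v)\,a_jw_j(v)\,dv=\frac{a_j}{a_i}\Gamma_j\le w_i\min(1,a_jh).$$

So $\mathbb E_q[\varphi_{ij}]=(1-a_j/a_i)\Gamma_j\ge g_{ij}\Gamma_j-h\,g_{ji}\theta_jw_i$. Since $\varepsilon V=MNh$, the score following step $q$ has conditional mean at least $(G_q-B_q)/M$.

At most $N$ rounds contain a completion, so line 3(f) gives

$$\mathbb E\Big[\log\frac{V_{\rm end}}{V_\sigma}\Big]\ge\frac\varepsilon M(G-B)-2\varepsilon^2N.$$

If any step follows $\sigma$, then $V_\sigma\ge\delta\Lambda/N$. By (8), $\mathbb E[V_{\rm end}]\le\mathbb E[C_{\rm RR}]\le N^2\Lambda$. Jensen's inequality then bounds the left side by $\log(1+N^3/\delta)\le4L$. Hence

$$G\le B+6M\sqrt{LN}. \tag{13}$$

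**Part 3: Errors of the index rule.** Fix types with $a_\ell>a_k$. Consider the first steps of rounds in which $i$ has type $k$ and $\mathcal J$ contains a job of type $\ell$. Their contribution to $B_0$ is at most

$$\frac1K\,\mathbb E\sum(1-a_k/a_\ell)\,\theta_\ell\,(u-x_i).$$

Each of these steps starts with $\hat\lambda_k\le\hat\lambda_\ell$, so all but the last have total duration at most $T_{k\ell}$. Since $\theta_\ell\le2a_\ell$, Lemma 2 bounds their part of the expected sum by $10\sqrt n$.

For the last step, $\theta_\ell(u-x_i)\le1+p_i/\Lambda$. Bounding $p_i$ by the largest size of type $k$, this has mean at most $3\sqrt n$. Summing over pairs of types gives

$$B_0\le7\sqrt{KN}. \tag{14}$$

**Part 4: Errors of the audits.** Let $B_q^+$ be the error of the audit following $q$, or zero if there is none. Put $\pi_j=\mathbb E_q[(u-x_j)^+]/h\le1$, so that job $j$ is audited with probability $\pi_j/(MN)$. Within a round, $h$ and $\tau$ are fixed and $\mathcal J$ shrinks. Therefore

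$$\mathbb E_q[B_q^+]\le\frac1{MN^2}\sum_{j,l\in\mathcal J}\pi_j\,g_{lj}\,\theta_l\,w_j. \tag{15}$$

*Claim 1: $g_{lj}\theta_lw_j\lesssim g_{li}\theta_lw_i+g_{ij}\theta_iw_j$.* There are three cases.

- If $\theta_l>2\theta_i$, then $a_i<1/h$ and $a_l>2a_i$. So $g_{li}\ge1/2$, and $w_j\le16w_i$ by (9). The first term suffices.
- If $\theta_l\le2\theta_i$ and $a_j\le a_i/2$, then $g_{ij}\ge1/2$. The second term suffices.
- If $\theta_l\le2\theta_i$ and $a_j>a_i/2$, then $w_j\le32w_i$ by (9). The claim follows from $g_{lj}\le g_{li}+g_{ij}$, which is the inequality $(1-rs)^+\le(1-r)^++(1-s)^+$ for $r,s>0$.

*Claim 2: if $a_i>a_j$, then $\pi_j\theta_iw_j\lesssim\Gamma_j/h+w_j(x_i)/\Lambda$.*

By (9) and (10),

$$\pi_jw_j\le\mathbb E_q[w_j(u)]=\Gamma_j+S(\tau)w_j\le(1+32\lambda_i/h)\,\Gamma_j.$$

Thus $\min(1/h,a_i)\,\pi_jw_j\le33\,\Gamma_j/h$. If $h\le\Lambda$, then $1/\Lambda\le\min(1/h,a_i)$, and the claim follows.

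Suppose now that $h>\Lambda$, and let $y=\max(x_i,x_j)$. Then $h\pi_j\le(x_i-x_j)^++S(y)\lambda_i$. By (9),

$$\frac{\pi_jw_j}\Lambda\le\frac{w_j(x_i)}\Lambda+\frac{S(y)\lambda_i}h.$$

By Lemma 3, the interval $[y,y+\lambda_i/8]$ lies in $[x_i,\tau]$. On it, $S(v)\ge S(y)/2$ and $w_j(v)\ge(v-y)/2$. Hence $\Gamma_j\ge S(y)\lambda_i/512$, which proves Claim 2.

Inserting both claims in (15) gives, for an absolute constant $c_0$,

$$\mathbb E_q[B_q^+]\le\frac{c_0}M\Big(B_q+G_q+\frac1{N\Lambda}\sum_{j\in\mathcal J}g_{ij}w_j(x_i)\Big).$$

The last sum is the conditional mean of the debt of $i$ at the start of $q$. That debt is at most its value at the end of the previous step of $i$, or at time $\sigma$ if $i$ has had no step since then. So these debts have expected total at most $D$. By (11),

$$B\le B_0+\frac{c_0}M(B+33G+3).$$

Fix $M=\max(16,132c_0)$. Then $B\le B_0+(B+G+1)/4$, that is,

$$3B\le4B_0+G+1. \tag{16}$$

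**Conclusion.** Equations (13), (14) and (16) give

$$2B\le28\sqrt{KN}+6M\sqrt{LN}+1.$$

By (13) again, both $B$ and $G$ are $O(\sqrt{N(K+L)})$. Substituting in (12) proves Proposition 5. ∎
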